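\documentclass[11pt]{amsart}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}

\title{Greedy Algorithms with Few Rescalings for Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the optimal worst case error, up to constants, of greedy
algorithms for convex optimization in Banach spaces that make $m$ steps and
rescale the approximant at fewer than $N$ of them. For objective functions
with smoothness of order $q$ it is $(mN^q)^{-(q-1)/(q+1)}$. It does not
improve if each rescaling is replaced by an arbitrary change of all
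coefficients. We obtain the sharp order for every weakness parameter.\\

\noindent
{\bf Key Words:} Greedy Algorithms, Convex Optimization, Rescaling,
Lower Bounds.
\end{abstract}

\maketitle

\section{Introduction}
\label{intro}

Let $E$ be a convex function on a real Banach space $X$, and let $\D$ be a
dictionary, that is, a set of unit vectors with dense span. Greedy methods
look for sparse approximate solutions of the problem
\[
\inf_{x\in X}E(x).
\]
They start from $x_0=0$. At Step $k$ they select $\varphi_k\in\D$ at which
$|\lan E'(x_{k-1}),\varphi\ran|$ is at least $\ell$ times its supremum over
$\D$, where $\ell\in(0,1]$ is the weakness parameter. The simplest way to
continue is the pure step
\[
x_k=x_{k-1}-\lambda_k\varphi_k,
\]
which never revises an earlier coefficient. If $E$ has smoothness of order
$q\in(1,2]$ and its minimizer has an absolutely summable expansion in $\D$,
then pure steps give the rate $\mathcal O(m^{-r})$ for every
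$r<\ell(q-1)/(q+\ell)$, see Temlyakov \cite[Theorem 4.1]{T2}. Following
\cite{P}, Gao and Petrova \cite{GP} use the rescaled step
\[
x_k=t_k(x_{k-1}-\lambda_k\varphi_k),
\]
with $t_k$ found by line search. Their algorithm {\bf RPGA(co)} and its weak
version have the much better rate $\mathcal O(m^{1-q})$. This is also the
rate of the relaxed algorithms, and of the Chebyshev algorithm, which
recomputes all coefficients at every step, see \cite{T1,DT}. It is natural to
ask how many of the rescalings are needed for this gain, and what can be
achieved with fewer.

To our knowledge, only the two extremes have been analyzed. The nearest
discussion is that of Mukherjee, Rudin and Schapire \cite[\S3.2]{MRS}. They
improve their rate for AdaBoost from $m^{-1/5}$ to $m^{-1}$ by allowing a
rescaling at every step, and they suggest that for the exponential loss it
actually takes place only a few times. Among lower bounds, those of
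\cite{LT,KS} concern pure steps with a fixed coefficient rule for
approximation in a Hilbert space. Those of \cite{J,L,GN,Z} count dictionary
elements or oracle calls, and so do not distinguish pure steps from rescaled
ones.

In this paper, we answer the question for all $q$ and $\ell$. We call any step
that is not pure a correction. We show that the optimal worst case error after
$m$ steps, fewer than $N$ of which are corrections, is of exact order
\begin{equation}
\label{rate}
\cR(m,N):=N^{1-q}\Big(\frac Nm\Big)^{\frac{\ell(q-1)}{q+\ell}}
=m^{1-q}\Big(\frac mN\Big)^{\frac{q(q-1)}{q+\ell}},\qquad 1\le N\le m.
\end{equation}
For $\ell=1$ this is $(mN^q)^{-(q-1)/(q+1)}$. Hence the rate of the
{\bf RPGA(co)} can be guaranteed only by correcting at a positive proportion
of all steps. On the other hand, rescalings and pure steps reinforce each
other. For $q=2$ and $\ell=1$, a budget of $\sqrt m$ rescalings gives the
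error $m^{-2/3}$, while the results quoted above give only $m^{-1/2}$.
Finally, the order \eqref{rate} is attained by rescalings with prescribed
factors, so that no other kind of correction is better in the worst case.

The main part of the work is the lower bound. It holds on one problem,
depending on $m$ and $N$, for all algorithms at once, even if they know $E$
and $\D$ completely and choose the times of their corrections adaptively.

The paper is arranged in the following way. In \S\ref{prelim}, we define the
classes of problems and algorithms and collect three auxiliary lemmas. In
\S\ref{upper}, we describe an algorithm with error \eqref{rate}, and in
\S\ref{lower} we prove the matching lower bound. In \S\ref{variants}, we
carry the lower bound over to Hilbert spaces for $q=2$, with a logarithmic
loss, and we show that for prescribed coefficients it does not depend on ties
in the greedy selection.

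\section{Preliminaries}
\label{prelim}

The parameters $q\in(1,2]$ and $\ell\in(0,1]$ are fixed throughout, and $c$,
$C$ denote positive constants that depend only on them. We write
$s_\pm:=\max\{\pm s,0\}$. For $f\in X^*$ and $x\in X$ we set
\[
\|f\|_\D:=\sup_{\varphi\in\D}|\lan f,\varphi\ran|,\qquad
\|x\|_1:=\inf\Big\{\sum_{\varphi\in\D}|c_\varphi|:\
x=\sum_{\varphi\in\D}c_\varphi\varphi\Big\},
\]
so that $\|x\|\le\|x\|_1$ and $|\lan f,x\ran|\le\|f\|_\D\|x\|_1$.

We denote by $\cP(\alpha,A)$ the class of problems $(X,\D,E)$ in which $E$ is
convex, Fr\'echet differentiable, and satisfies the following conditions.
\begin{itemize}
\item {\bf Condition 0:} The set $\Omega:=\{x:E(x)\le E(0)\}$ is bounded, and
$E'$ is bounded on it.
\item {\bf Condition 1:} $E$ has a minimizer $\bar x$ with $\|\bar x\|_1\le A$.
\item {\bf Uniform Smoothness (US):} For all $x,h\in X$,
\[
E(x+h)-E(x)-\lan E'(x),h\ran\le\alpha\|h\|^q.
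\]
\end{itemize}
In \cite{GP}, the {\bf US} condition is required only for $x\in\Omega$ and
bounded $h$. Our lower bounds therefore hold in that setting too. For the
upper bound, see the comment after Theorem \ref{thupper}.

Next, we specify the algorithms. A {\it greedy algorithm} starts at $x_0=0$.
At Step $k$ it receives an element $\varphi_k\in\D$ with
\begin{equation}
\label{greedy}
|\lan E'(x_{k-1}),\varphi_k\ran|\ge\ell\,\|E'(x_{k-1})\|_\D,
\end{equation}
and returns a point $x_k\in\spn\{\varphi_1,\dots,\varphi_k\}$. This point may
depend in any way on $(X,\D,E)$ and on $\varphi_1,\dots,\varphi_k$. When
$\ell=1$, the existence of $\varphi_k$ is assumed, as usual. Each sequence of
choices allowed by \eqref{greedy} gives a {\it realization} of the algorithm.
Step $k$ is {\it pure} if $x_k-x_{k-1}\in\R\varphi_k$, and is a
{\it correction} otherwise.

Let $\cG(m,N)$, $1\le N\le m$, be the class of greedy algorithms that always
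make fewer than $N$ corrections in the first $m$ steps. Step 1 is pure, so
$\cG(m,m)$ contains all greedy algorithms. The estimates in
\cite{GP,T1,T2,DT} hold for every realization, and accordingly we study
\[
\varepsilon(m,N):=\inf_{\cG(m,N)}\ \sup_{\cP(\alpha,A)}\
\sup_{\text{realizations}}\big(E(x_m)-E(\bar x)\big).
\]

The three lemmas below are needed for the lower bound. The first describes a
standard smoothing of the maximum, in which the small arguments receive weight
exactly zero.

\begin{lemma}
\label{smax}
Given $w_0,\dots,w_K>0$, define for $v=(v_0,\dots,v_K)$
\[
S(v):=\min_{\tau\ge0}\Big\{\tau+\sum_{i=0}^K
\frac{(v_i-\tau)_+^q}{q\,w_i^{q-1}}\Big\}.
\]
Let $\tau$ be a minimizer and $\theta_i:=((v_i-\tau)_+/w_i)^{q-1}$. Then $S$
is convex, differentiable, and nondecreasing in each variable, and $S(v)=0$
if and only if all $v_i\le0$. Moreover, $\partial_iS(v)=\theta_i$ and
$\sum_i\theta_i\le1$, with equality if $\tau>0$, and
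\begin{gather}
\label{tau}
S(v)\ge\tau\ge v_i-w_i,\qquad 0\le i\le K,\\
\label{Ssmooth}
S(v+d)\le S(v)+\sum_i\theta_id_i+\sum_iw_i^{1-q}|d_i|^q,\qquad d\in\R^{K+1}.
\end{gather}
\end{lemma}

\begin{proof}
The expression in braces is jointly convex in $(v,\tau)$, is nondecreasing in
each $v_i$, and vanishes exactly when $\tau=0$ and all $v_i\le0$. Its
derivative in $\tau$ is $1-\sum_i\theta_i$. This gives the claims about
$\sum_i\theta_i$, and $\theta_i\le1$ gives \eqref{tau}. Since
$|s_+^{q-1}-t_+^{q-1}|\le|s-t|^{q-1}$, we have
\begin{equation}
\label{power}
(s+t)_+^q\le s_+^q+qs_+^{q-1}t+|t|^q.
\end{equation}
Using the same $\tau$ for $v+d$, we obtain \eqref{Ssmooth}. A convex function
that satisfies \eqref{Ssmooth} is differentiable at $v$ with gradient
$(\theta_i)$.
\end{proof}

Let $|\cdot|$ be a norm on $\R^r$ such that $|\sum_nu_n|\le|u|$ and all
coordinate vectors have the same norm. We call a convex differentiable
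function $\Xi$ on $\R^r$ with $\Xi(0)=0$ a {\it cap function} for this norm
if it has the following properties.
\begin{itemize}
\item[(C1)] $-1\le\partial_n\Xi\le0$ for all $n$.
\item[(C2)] $\partial_n\Xi(u)=-1$ whenever $u_n\le1$ and
$u_{n+1}=\dots=u_r=0$.
\item[(C3)] $\Xi(u)\ge(\sum_nu_n)_--5r$, and all coordinates of $u$ are
bounded from below on each sublevel set of $\Xi$.
\item[(C4)] $|\Xi(u+h)-\Xi(u)|\le2|h|$ and
$\Xi(u+h)-\Xi(u)-\lan\Xi'(u),h\ran\le|h|^q$.
\end{itemize}

\begin{lemma}
\label{cap}
For every $r$ there is a cap function for the norm $|u|=\sum_n|u_n|$.
\end{lemma}

\begin{proof}
Let $\xi(0)=0$, and let $\xi'(s)$ be $-1$ for $s\le1$, $s-2$ for
$1\le s\le2$, and $0$ for $s\ge2$. Then $\xi(s)\ge s_--3/2$ and
$|\xi'(s)-\xi'(t)|\le\min\{1,|s-t|\}\le|s-t|^{q-1}$. Hence
$\Xi(u):=\sum_n\xi(u_n)$ has all four properties.
\end{proof}

\begin{lemma}
\label{seq}
Let $K\ge2$ and $P:=K(K+1)/2$. There are numbers $g_1>\dots>g_K>0$ and
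positive weights $p_1,\dots,p_K$ with sum one such that
\begin{gather}
\label{balance}
\sum_{i>j}p_ig_i=\ell g_j\sum_{i\le j}p_i,\qquad 1\le j<K,\\
\label{means}
\sum_ip_ig_i=\frac1P,\qquad \sum_ip_i\sum_{j\ge i}g_j\le\frac4P,\\
\label{decay}
\sum_ig_i\le4,\qquad g_K\le CK^{-2-2/\ell}.
\end{gather}
\end{lemma}

\begin{proof}
Put $P_i:=i(i+1)/2$ and
\[
T_j:=\prod_{i=2}^j\Big(1+\frac2{\ell(i+1)}\Big)^{-1},\qquad
g_j:=\frac{T_j}{P_j}.
\]
Then $T_1=g_1=1$ and $ig_i=\ell(T_{i-1}-T_i)$ for $i\ge2$. Define the weights
by $(1+\ell)Pp_i:=i$ for $i<K$ and $(1+\ell)Pp_K:=K+\ell P$. Their sum is
one, and for $j<K$,
\[
(1+\ell)P\sum_{i>j}p_ig_i=\sum_{i=j+1}^Kig_i+\ell T_K=\ell T_j=\ell g_jP_j.
\]
This is \eqref{balance}. Taking $j=1$ and adding the term $i=1$, we get the
equality in \eqref{means}. Since $\ell\le1$,
\[
T_j\le\prod_{i=2}^j\frac{i+1}{i+3}=\frac{12}{(j+2)(j+3)},
\]
and so $\sum_jg_j\le\sum_jT_j\le4$. Also $\sum_{i\le j}p_i\le P_j/P$ for all
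$j\le K$, so the double sum in \eqref{means} is at most $\sum_jT_j/P\le4/P$.
Finally, $\ln(1+s)\ge s-s^2/2$ for $s\ge0$ gives $T_K\le CK^{-2/\ell}$.
\end{proof}

\section{The Partially Rescaled Greedy Algorithm}
\label{upper}

In this section, we give an algorithm from $\cG(m,N)$ with error
\eqref{rate}. Let $\rho:=A/\ell$, $\beta:=(m/N)^{(q-1)/(q+\ell)}$, and
\[
(\lambda_k,t_k):=
\begin{cases}
(\rho,\,1),&k=1,\\[2pt]
\big(\frac{2\rho}{k-1},\,\frac{k-1}{k+1}\big),&2\le k\le N,\\[2pt]
\big(\frac{\rho\beta}m,\,1\big),&N<k\le m.
\end{cases}
\]

\noindent
{\bf Partially Rescaled Greedy Algorithm $(m,N,A,\D)$:}
\begin{itemize}
\item {\bf Step $0$:} Set $x_0:=0$.
\item {\bf Step $k$, $1\le k\le m$:} Take $\varphi_k\in\D$ satisfying
\eqref{greedy}, and set, with the convention $\sgn\,0:=1$,
\begin{equation}
\label{step}
x_k:=t_k\big(x_{k-1}-\lambda_k\,
\sgn\{\lan E'(x_{k-1}),\varphi_k\ran\}\,\varphi_k\big).
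\end{equation}
\end{itemize}
Unlike the {\bf RPGA(co)}, this algorithm needs the bound $A$ and the number
of steps in advance. It needs neither $\alpha$ nor a line search. Its first
$N$ steps are Frank--Wolfe steps, with their usual analysis, see \cite{FW,J}.
For the pure steps we follow the product of the error and a power of the
coefficient sum, as in \cite[proof of Theorem 5.2]{T2}. The rescalings make
this product small, and short pure steps nearly preserve it.

\begin{theorem}
\label{thupper}
For every problem in $\cP(\alpha,A)$, every realization of the Partially
Rescaled Greedy Algorithm satisfies
\[
E(x_m)-E(\bar x)\le33\,\alpha(A/\ell)^q\,\cR(m,N).
\]
\end{theorem}

\begin{proof}
Let $e_k:=E(x_k)-E(\bar x)$ and
$\tilde\varphi_k:=-\sgn\{\lan E'(x_{k-1}),\varphi_k\ran\}\varphi_k$. For
$k\le N$ we have $x_k=x_{k-1}+\frac2{k+1}(\rho\tilde\varphi_k-x_{k-1})$, and
hence $\|x_k\|_1\le\rho$. By \eqref{greedy} and convexity,
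\[
\lan E'(x_{k-1}),\rho\tilde\varphi_k-x_{k-1}\ran
\le\lan E'(x_{k-1}),\bar x-x_{k-1}\ran\le-e_{k-1}.
\]
The {\bf US} condition gives
$e_k\le\frac{k-1}{k+1}e_{k-1}+\alpha(4\rho)^q(k+1)^{-q}$, and therefore
\[
k(k+1)e_k\le(k-1)ke_{k-1}+\alpha(4\rho)^qN^{2-q}.
\]
Summing over $k\le N$, we obtain $e_N\le\alpha(4\rho)^qN^{1-q}$.

Now let $\lambda:=\rho\beta/m$ and $b_k:=2\rho+(k-N)\lambda$ for $k\ge N$.
Then $\|x_k-\bar x\|_1\le b_k$, so $e_k\le b_k\|E'(x_k)\|_\D$. For $k>N$ the
{\bf US} condition yields
\[
e_k\le e_{k-1}\Big(1-\frac{\ell\lambda}{b_{k-1}}\Big)+\alpha\lambda^q.
\]
Since $(1-\ell s)(1+s)^\ell\le1$ for $s\ge0$, it follows that
$e_kb_k^\ell\le e_{k-1}b_{k-1}^\ell+\alpha\lambda^qb_m^\ell$. We have
$N\lambda\le\rho$, and so $b_m\ge m\lambda=\rho\beta$. Thus
\[
e_m\le e_N\Big(\frac{b_N}{b_m}\Big)^\ell+\alpha m\lambda^q
\le32\,\alpha\rho^qN^{1-q}\beta^{-\ell}+\alpha\rho^qm^{1-q}\beta^q.
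\]
Both $N^{1-q}\beta^{-\ell}$ and $m^{1-q}\beta^q$ equal $\cR(m,N)$, which
proves the theorem.
\end{proof}

If every step that would increase $E$ is replaced by $x_k:=x_{k-1}$, all the
inequalities for $e_k$ remain valid. The {\bf US} condition is then used only
for $x\in\Omega$ and $\|h\|\le2A/\ell$.

\section{The Lower Bound for Greedy Algorithms with Few Corrections}
\label{lower}

We now show that no choice of step sizes and corrections improves on Theorem
\ref{thupper}. This is our main result.

\begin{theorem}
\label{thlower}
Let $1\le N\le m$. There is a problem in $\cP(\alpha,A)$, with a finite
dictionary and a unique minimizer $\bar x$, on which every algorithm from
$\cG(m,N)$ has a realization such that
\[
E(x)-E(\bar x)\ge c\,\alpha A^q\,\cR(m,N)\quad\text{for all }
x\in\spn\{\varphi_1,\dots,\varphi_m\}.
\]
Consequently,
\[
c\,\alpha A^q\,\cR(m,N)\le\varepsilon(m,N)\le C\alpha A^q\,\cR(m,N).
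\]
\end{theorem}

Passing from $E$ to $\alpha A^qE(\cdot/A)$, we may assume that $\alpha=A=1$.

As in the oracle lower bounds of \cite{GN}, the function $E$ will be a
smoothed maximum. Its main pieces $v_1,\dots,v_K$ have the slopes
$g_1>\dots>g_K$ of Lemma \ref{seq}. For each $j<K$ there are dictionary
elements that lower $v_1,\dots,v_j$ at the common speed $\ell g_j$ and raise
each of the remaining $v_i$ at speed $g_i$. (A triangular sign pattern is
used in \cite[Theorem 10]{MRS} to force large coefficients.) By
\eqref{balance}, this motion preserves $\sum_ip_iv_i$, which keeps $E$ away
from its minimum.

To satisfy \eqref{greedy}, we want such an element to lower every active
piece $v_i$ at the full speed $\ell g_i$. The difference is drawn from a
small reserve, which is one coordinate of a cap function. A correction can
exhaust a reserve. The key fact, proved in Lemma \ref{key}, is that during a
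string of pure steps a piece is inactive whenever its current reserve is
exhausted. So $N$ reserves for each piece are enough.

\medskip
\noindent
{\bf The parameters.} Let
\[
K:=1+\Big\lceil(m/N)^{\frac{\ell(q-1)}{2(q+\ell)}}\Big\rceil,
\]
take $P$, $g_i$, $p_i$ from Lemma \ref{seq}, and put
\[
w_i:=\frac{g_i}{96N},\qquad W_i:=\sum_{j=i}^Kw_j\quad(1\le i\le K),\qquad
H:=\frac1{40mP}.
\]
The choice of $K$ and \eqref{decay} give
\begin{equation}
\label{param}
\frac{N^{1-q}}P\ge\frac{\cR(m,N)}9,\qquad
H^{1-q}g_K^q\le Cm^{q-1}K^{-2(q+\ell)/\ell}\le CN^{q-1}.
\end{equation}
Let $\Xi$ and $\widetilde\Xi$ be cap functions on $\R^N$ and $\R^m$. We
denote both norms by $|\cdot|$, and let $\Lambda\ge1$ bound the norms of the
coordinate vectors. Lemma \ref{cap} allows $\Lambda=1$, and another choice
will be made in \S\ref{variants}. On $\R^m$ we define
$\Psi(u):=2\widetilde\Xi(u)+\sum_ku_k$. By (C1)--(C3),
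\begin{equation}
\label{Psi}
\begin{gathered}
|\partial_k\Psi|\le1,\qquad \Psi(u)\ge\Big|\sum_ku_k\Big|-10m,\\
\partial_k\Psi(u)=-1\quad\text{if }u_k=\dots=u_m=0.
\end{gathered}
\end{equation}

\medskip
\noindent
{\bf The dictionary and the space.} Consider vectors $x$ with real
coordinates $y_0$, $y_{n,j}$ and $z_k$, where $1\le n\le N$, $1\le j\le K$
and $1\le k\le m$. The dictionary $\D$ consists of the following vectors, for
which we list the nonzero coordinates:
\begin{itemize}
\item $\bar x$, with $y_0=1$;
\item $\psi_{n,1,k}$, with $y_{1,1}=1$;
\item $\psi_{n,j,k}$ for $1<j<K$, with $y_{n,j}=1$;
\item $\psi_{n,K,k}$, with $y_{n,K}=z_k=1$.
\end{itemize}
Thus $\psi_{n,j,k}$ does not depend on $k$ if $j<K$, nor on $n$ if $j=1$. Let
\[
X:=\spn\,\D,\qquad V:=\{x\in X:y_0=0\}.
\]
We write $Y_j:=\sum_ny_{n,j}$ and $z(x):=(z_k)_{k=1}^m$. On $X$ we have
$Y_K=\sum_kz_k$, and $y_{n,1}=0$ for $n>1$. For $1\le i\le K$ we define linear
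maps $L_i:X\to\R$ and $U_i:X\to\R^N$ by
\begin{align*}
L_i(x)&:=g_i\Big(\sum_{j<i}Y_j-y_0\Big)-\ell\sum_{i\le j<K}g_jY_j,\\
U_i(x)&:=\Big(\ell\sum_{j>i}(g_i-g_j)\,y_{n,j}\Big)_{n=1}^N,
\end{align*}
and we set
\[
Q(x):=\sum_{i=1}^Kg_i^{1-q}\big(|L_i(x)|^q+|U_i(x)|^q\big)+|z(x)|^q.
\]
For $\varphi\in\D$ we have $|L_i(\varphi)|\le g_i$,
$|U_i(\varphi)|\le\Lambda g_i$ and $|z(\varphi)|\le\Lambda$, so that
$Q(\varphi)\le9\Lambda^q$ by \eqref{decay}. The value $Q(\psi_{n,j,k})$
depends only on $j$. With the positive numbers
$\omega_0:=10\Lambda^q-Q(\bar x)$ and
$\omega_j:=10\Lambda^q-Q(\psi_{n,j,k})$, the formula
\begin{equation}
\label{norm}
10\Lambda^q\|x\|^q:=Q(x)+\omega_0|y_0|^q+\sum_{n,j}\omega_j|y_{n,j}|^q
\end{equation}
defines a norm on $X$ in which all elements of $\D$ have norm one.

\medskip
\noindent
{\bf The objective function.} For $1\le i\le K$ we define the convex
functions
\begin{equation}
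\label{pieces}
\begin{aligned}
B_i(x)&:=g_i+L_i(x)+H\,\Psi\big(\ell g_Kz(x)/H\big),\\
v_i(x)&:=B_i(x)+W_i\,\Xi\big(U_i(x)/W_i\big).
\end{aligned}
\end{equation}
Note that $v_i(\bar x)=0$. Let $F:=\max_{1\le i\le K}(v_i-w_i)$.

\begin{lemma}
\label{floor}
We have $F\ge1/(2P)$ on $V$, and the sublevel sets of $F$ in $V$ are bounded.
\end{lemma}

\begin{proof}
By \eqref{balance}, $\sum_ip_iL_i=0$ on $V$. Hence, on $V$,
\begin{equation}
\label{mean}
\sum_ip_iv_i=\frac1P+\sum_ip_iW_i\,\Xi(U_i/W_i)+H\,\Psi(\ell g_Kz/H).
\end{equation}
By \eqref{means}, $\sum_ip_iW_i\le1/(24NP)$. Since $\Xi\ge-5N$,
$\Psi\ge-10m$ and $w_i\le W_i$, we get
\[
F\ge\sum_ip_i(v_i-w_i)\ge\frac1P-\frac{5N+1}{24NP}-10mH\ge\frac1{2P}.
\]

Now let $x$ range over a sublevel set of $F$ in $V$. The $v_i$ are bounded
from above and their weighted mean is positive, so they are bounded. Each
term on the right of \eqref{mean} is bounded from below, and is therefore
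bounded. It follows that all $L_i$ are bounded. By \eqref{Psi}, the sum
$Y_K=\sum_kz_k$ is bounded. Then $\widetilde\Xi(\ell g_Kz/H)$ is bounded, so
the $z_k$ are bounded from below by (C3), and hence bounded. The identities
\[
L_{i+1}-L_i=(g_{i+1}+\ell g_i)Y_i+(g_{i+1}-g_i)\sum_{j<i}Y_j,\qquad i<K,
\]
show in turn that $Y_1,\dots,Y_{K-1}$ are bounded. The coordinates of $U_i$
thus have a bounded sum. They are bounded from below by (C3), so they are
bounded. Taking $i=K-1,\dots,1$, we find that $y_{n,K},\dots,y_{n,2}$ are
bounded. Finally, $y_{1,1}=Y_1$.
\end{proof}

We add one more piece, whose only purpose is to make $\Omega$ bounded and the
minimizer unique. Let $|\cdot|_2$ be the Euclidean norm of the coordinates,
and put
\[
v_0(x):=\eta\Big(\sqrt{1+|x-\bar x|_2^2}-1\Big),\qquad w_0:=1.
\]
By Lemma \ref{floor} and convexity, $F(x)$ is at least a positive multiple of
$1+|x|_2$ on $V$. Also, $v_0/\eta$ and its derivative are Lipschitz. We can
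therefore fix $\eta>0$ so small that $v_0\le F$ on $V$ and, for all
$x,h\in X$,
\begin{equation}
\label{v0}
\begin{gathered}
|v_0(x+h)-v_0(x)|\le\|h\|,\\
v_0(x+h)-v_0(x)-\lan v_0'(x),h\ran\le\|h\|^q.
\end{gathered}
\end{equation}
With $S$ from Lemma \ref{smax}, we define
\[
E_0(x):=S\big(v_0(x),\dots,v_K(x)\big),
\]
and write $\tau(x)$, $\theta_i(x)$ for the corresponding quantities. An index
$i$ is {\it active} at $x$ if $\theta_i(x)>0$, that is, if
$v_i(x)>\tau(x)$. By \eqref{tau} and Lemma \ref{floor},
\begin{equation}
\label{onV}
E_0\ge\tau\ge F\ge\max\Big\{v_0,\frac1{2P}\Big\}\quad\text{on }V.
\end{equation}
So at each point of $V$ some index is active, and the index $0$ is not.

\begin{lemma}
\label{class}
There is $C_0=C_0(q,\ell)$ such that, for
$E:=E_0/(C_0\Lambda^qN^{q-1})$, the problem $(X,\D,E)$ belongs to
$\cP(1,1)$. Its unique minimizer is $\bar x$, and $E(\bar x)=0$.
\end{lemma}

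\begin{proof}
By Lemma \ref{smax}, $E_0$ is convex, differentiable, Lipschitz and
nonnegative. It vanishes exactly where $v_0,\dots,v_K\le0$, that is, at
$\bar x\in\D$. Since $E_0\ge v_0-1$, the set $\Omega$ is bounded. It remains
to check the {\bf US} condition.

Let $d_i:=v_i(x+h)-v_i(x)$. For $i\ge1$, property (C4) gives
\[
|d_i|\le|L_i(h)|+2|U_i(h)|+5g_K|z(h)|.
\]
Using $g_K\le g_i$ and \eqref{decay}, we get
$\sum_{i\ge1}w_i^{1-q}|d_i|^q\le CN^{q-1}Q(h)$. Property (C4), the bound
$W_i\ge w_i$ and \eqref{param} also give
\[
d_i-\lan v_i'(x),h\ran\le W_i^{1-q}|U_i(h)|^q+2H^{1-q}g_K^q|z(h)|^q
\le CN^{q-1}Q(h).
\]
For $i=0$ we use \eqref{v0}. By \eqref{Ssmooth}, \eqref{norm} and
$\sum_i\theta_i\le1$, the difference $E_0(x+h)-E_0(x)-\lan E_0'(x),h\ran$ is
at most
\[
\sum_{i=0}^K\theta_i(x)\big(d_i-\lan v_i'(x),h\ran\big)
+\sum_{i=0}^Kw_i^{1-q}|d_i|^q\le C_0\Lambda^qN^{q-1}\|h\|^q.
\qedhere
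\]
\end{proof}

\medskip
\noindent
{\bf The realization.} Fix an algorithm from $\cG(m,N)$. Suppose that
$x_0,\dots,x_{k-1}\in V$ have been produced, where $k\le m$. We select
$\varphi_k$ as follows.
\begin{itemize}
\item Let $n-1$ be the number of corrections among Steps $1,\dots,k-1$, so
that $n\le N$. Let Step $s$ be the last of them, with $s:=0$ if there is none.
\item Let $j$ be the largest index that is active at one or more of the
points $x_s,\dots,x_{k-1}$.
\item Take $\varphi_k:=\psi_{n,j,k}$.
\end{itemize}
All these elements lie in $V$, and hence $x_k\in V$. The next lemma shows
that the choice satisfies \eqref{greedy}.

\begin{lemma}
\label{key}
For $1\le k\le m$ we have
$\lan E_0'(x_{k-1}),\varphi_k\ran\le-\ell\,\|E_0'(x_{k-1})\|_\D<0$.
\end{lemma}

\begin{proof}
For every $x\in X$, every $i\ge1$ and all $n,j,k$, it follows from
\eqref{pieces} that $\lan v_i'(x),\bar x\ran=-g_i$ and
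\begin{equation}
\label{deriv}
\lan v_i'(x),\psi_{n,j,k}\ran=
\begin{cases}
g_i,&i>j,\\
\ell g_j\sigma+\ell(g_i-g_j)\,\partial_n\Xi\big(U_i(x)/W_i\big),&i\le j.
\end{cases}
\end{equation}
Here $\sigma=-1$ if $j<K$, and $\sigma=\partial_k\Psi(\ell g_Kz(x)/H)$ if
$j=K$. By (C1) and \eqref{Psi}, $\|v_i'(x)\|_\D\le g_i$. Therefore
\[
\|E_0'(x)\|_\D\le\sum_{i=1}^K\theta_i(x)g_i,\qquad x\in V.
\]
Now let $x:=x_{k-1}$, and let $n,s,j$ be as in the selection rule. We have
$E_0'(x)\ne0$, because $x\ne\bar x$. It is thus enough to prove that
\begin{equation}
\label{full}
\lan v_i'(x),\varphi_k\ran=-\ell g_i\quad\text{for every $i$ active at }x.
\end{equation}
Each such $i$ satisfies $1\le i\le j$. The coordinates $z_k,\dots,z_m$ vanish
on $\varphi_1,\dots,\varphi_{k-1}$, and hence on $x$. So $\sigma=-1$ in all
cases, by \eqref{Psi}. This proves \eqref{full} if $i=j$. For $i<j$ we must
show that $\partial_n\Xi(u)=-1$, where $u:=U_i(x)/W_i$.

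For $s\le a\le k-1$, let $J(a)$ be the largest index active at one or more of
$x_s,\dots,x_a$. Then $J$ is nondecreasing, $J(k-1)=j$, and
$\varphi_{a+1}=\psi_{n,J(a),a+1}$. Let $j_1<\dots<j_d$ be the values of $J$
that exceed $i$, let $a_\nu$ be the first $a$ with $J(a)=j_\nu$, and put
$a_{d+1}:=k-1$. The index $j_\nu$ is active at $x_{a_\nu}$. Steps
$s+1,\dots,k-1$ are pure, so $x_{a_{\nu+1}}-x_{a_\nu}$ is a linear
combination of elements $\psi_{n,j_\nu,k'}$. Both $L_{j_\nu}-L_i$ and
$U_{j_\nu}$ vanish on these elements. Hence $v_{j_\nu}-B_i$ takes the same
value at $x_{a_\nu}$ and at $x_{a_{\nu+1}}$. Using \eqref{tau}, we get
\begin{align*}
(\tau-B_i)(x_{a_{\nu+1}})&\ge(v_{j_\nu}-B_i)(x_{a_{\nu+1}})-w_{j_\nu}\\
&=(v_{j_\nu}-B_i)(x_{a_\nu})-w_{j_\nu}
>(\tau-B_i)(x_{a_\nu})-w_{j_\nu}.
\end{align*}
We add these inequalities for $\nu=1,\dots,d$ and write $x':=x_{a_1}$. Since
$v_i(x)>\tau(x)$ and $\tau(x')\ge v_i(x')-w_i$, we obtain
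\[
(v_i-B_i)(x)>(v_i-B_i)(x')-w_i-\sum_{\nu=1}^dw_{j_\nu}
\ge(v_i-B_i)(x')-W_i.
\]
With $u':=U_i(x')/W_i$, this reads
\begin{equation}
\label{reserve}
\Xi(u)>\Xi(u')-1.
\end{equation}

The point $x'$ lies in the span of $\varphi_1,\dots,\varphi_{a_1}$. The
elements $\varphi_1,\dots,\varphi_s$ were selected with first index less than
$n$. The elements $\varphi_{s+1},\dots,\varphi_{a_1}$ have second index at
most $i$, so $U_i$ vanishes on them. Hence $u'_n=\dots=u'_N=0$. Moreover, $u$
differs from $u'$ only in the $n$-th coordinate, because $x-x'$ is a
combination of elements with first index $n$. If $u_n\ge1$, then (C2) and
(C1) give $\Xi(u)\le\Xi(u')-1$, contrary to \eqref{reserve}. So $u_n<1$, and
$\partial_n\Xi(u)=-1$ by (C2). This proves \eqref{full}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thlower}]
We take the problem from Lemma \ref{class}. By Lemma \ref{key}, the selection
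rule defines a realization of the given algorithm, and
$\spn\{\varphi_1,\dots,\varphi_m\}\subset V$. By \eqref{onV} and
\eqref{param}, every $x\in V$ satisfies
\begin{equation}
\label{final}
E(x)-E(\bar x)\ge\frac{N^{1-q}}{2C_0\Lambda^qP}
\ge c\,\Lambda^{-q}\,\cR(m,N).
\end{equation}
With the cap functions of Lemma \ref{cap} we have $\Lambda=1$. The upper
estimate for $\varepsilon(m,N)$ is Theorem \ref{thupper}.
\end{proof}

In particular, for a budget $N=N(m)$ we have
$\varepsilon(m,N)=\mathcal O(m^{1-q})$ if and only if
$\liminf_{m\to\infty}N(m)/m>0$. This is a statement about estimates that are
uniform over $\cP(\alpha,A)$, such as Theorem \ref{thupper} and the explicit
bounds derived in \cite{GP}. Our problem changes with $m$ and $N$, and we do
not control the diameter of $\Omega$. We make no claim about estimates whose
constants depend on that diameter.

\section{The Lower Bound in Hilbert Spaces and without Ties}
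\label{variants}

The proof of Theorem \ref{thlower} uses a norm that is not Euclidean, and it
uses the freedom left by \eqref{greedy}. In this section, we examine how much
each of these matters. We start with the norm.

\begin{theorem}
\label{thhilbert}
Let $q=2$. The first assertion of Theorem \ref{thlower} holds with a Hilbert
space $X$ and the lower bound $c\,\alpha A^2\,\cR(m,N)/\ln^2(2m)$.
\end{theorem}

\begin{proof}
If $q=2$ and the norms on $\R^N$ and $\R^m$ are Euclidean, then so is the
norm \eqref{norm}. In view of \eqref{final}, it suffices to find, for each
$r$, a cap function for a Euclidean norm on $\R^r$ in which the coordinate
vectors have norm $\Lambda_r:=1+\lceil\log_2r\rceil$.

We use the dyadic decomposition from the Rademacher--Menshov theorem. Extend
$u\in\R^r$ by zeros, and set
\[
|u|^2:=\Lambda_r\sum_I\Big(\sum_{k\in I}u_k\Big)^2,
\]
where $I$ runs over the dyadic intervals of $\{1,\dots,2^{\Lambda_r-1}\}$.
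Each index lies in exactly $\Lambda_r$ of them, so the coordinate vectors have
norm $\Lambda_r$. Each tail $\{k\ge n\}$ is a disjoint union of at most
$\Lambda_r$ of them, so $|\sum_{k\ge n}u_k|\le|u|$. Clearly
$\sum_ku_k^2\le|u|^2$. Define
\begin{gather*}
f_n(u):=-\sum_{k\ge n}u_k-4n,\qquad \Xi_0:=\max_{1\le n\le r+1}f_n,\\
\Xi_1(u):=\min_{u'}\Big\{\Xi_0(u')+\frac12|u-u'|^2\Big\}.
\end{gather*}
The function $\Xi_0$ is $1$-Lipschitz, and $\Xi_1$ is its Moreau envelope
\cite{M}. Thus $\Xi_1$ is convex, both $\Xi_1$ and $\Xi_1'$ are
$1$-Lipschitz, and $\Xi_0-\frac12\le\Xi_1\le\Xi_0$. The minimizer $u'$
satisfies $|u-u'|\le1$, and $\Xi_1'(u)$ is a convex combination of the
derivatives of those $f_n$ that are maximal at $u'$. This gives (C1) for
$\Xi_1$.

If $u_n\le1$ and $u_{n+1}=\dots=u_r=0$, then $f_n(u)\ge f_{n'}(u)+3$ for all
$n'>n$, and so $f_n(u')>f_{n'}(u')$. Only $f_1,\dots,f_n$ can then be maximal
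at $u'$, which gives (C2). Since $\Xi_1(0)\le\Xi_0(0)=-4$, we also have
\[
\Xi_1(u)-\Xi_1(0)\ge\max\{f_1(u),f_{r+1}(u)\}+\frac72
\ge\Big(\sum_nu_n\Big)_--5r.
\]
Finally, with $\xi$ from Lemma \ref{cap}, we put
\[
\Xi(u):=(1-r^{-1/2})\big(\Xi_1(u)-\Xi_1(0)\big)+r^{-1/2}\sum_n\xi(u_n).
\]
Properties (C1), (C2) and the inequality in (C3) pass to convex combinations.
The last term provides the rest of (C3). By the Cauchy--Schwarz inequality,
this term is $1$-Lipschitz in $|\cdot|$, and so is its derivative. This gives
(C4).
\end{proof}

We do not know whether the logarithmic factor can be removed. Our last
theorem shows that, for prescribed coefficients such as those of
\S\ref{upper}, the lower bound holds even when the greedy choice is unique.
The dictionary is then a basis, and the algorithm is greedy coordinate
descent with occasional rescalings.

\begin{theorem}
\label{thties}
Let $\ell=1$. Let $\lambda_k>0$ and $t_k>0$, $1\le k\le m$, be given, with
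$t_k\ne1$ for fewer than $N$ indices $k$. There is a problem in
$\cP(\alpha,A)$, with $X=\ell_1^{m+1}$ and $\D$ its standard basis, on which
the first $m$ steps of the algorithm \eqref{step} have only one realization,
and
\[
E(x_m)-E(\bar x)\ge c\,\alpha A^q\,(mN^q)^{-\frac{q-1}{q+1}}.
\]
\end{theorem}

\begin{proof}
We may again assume that $\alpha=A=1$. Take the problem $(X,\D,E)$ and the
realization from \S\ref{lower}, with $\Lambda=1$. By Lemma \ref{key},
$\lan E'(x_{k-1}),\varphi_k\ran=-G_k$, where $G_k:=\|E'(x_{k-1})\|_\D>0$.
Hence
\[
x_k=\sum_{j=1}^k\zeta^k_j\varphi_j,\qquad
\zeta^k_j:=\lambda_jt_j\cdots t_k>0.
\]
Choose $0<\delta<m^{-2}$ and $M\ge1$ such that all $\zeta^k_j$ lie in
$[\delta,M]$. For $\zeta=(\zeta_0,\dots,\zeta_m)\in\ell_1^{m+1}$, define
\begin{align*}
4\widetilde E(\zeta):={}&E\Big(\zeta_0\bar x+\sum_{j=1}^m\zeta_j\varphi_j\Big)
+\sum_{j=1}^m\frac1j\big(\delta(1-\zeta_0)-\zeta_j\big)_+^q\\
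&+\sum_{j=0}^m(|\zeta_j|-M)_+^q.
\end{align*}
By Lemma \ref{class}, \eqref{power} and $m\delta\le1$, the three terms
satisfy the {\bf US} condition with the constants $1$, $1$ and $2$. The
function $\widetilde E$ is convex and nonnegative, has bounded sublevel sets,
and vanishes at $(1,0,\dots,0)$. So the new problem belongs to $\cP(1,1)$.

Let $\zeta^k:=(0,\zeta^k_1,\dots,\zeta^k_k,0,\dots,0)$. At the point
$\zeta^{k-1}$ we have $4\partial_k\widetilde E=-G_k-q\delta^{q-1}/k$, while
\[
4|\partial_j\widetilde E|\le
\begin{cases}
G_k+qm\delta^q,&j=0,\\
G_k,&1\le j<k,\\
G_k+q\delta^{q-1}/j,&j>k.
\end{cases}
\]
Each of these bounds is smaller than $G_k+q\delta^{q-1}/k$. The $k$-th
coordinate is therefore the only greedy choice, and by induction the iterates
are $\zeta^0,\dots,\zeta^m$. Since $4\widetilde E(\zeta^m)\ge E(x_m)$, the
theorem follows from \eqref{final}.
\end{proof}

\begin{thebibliography}{99}

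\bibitem{DT} A. Dereventsov and V. Temlyakov, {\it Biorthogonal greedy
algorithms in convex optimization}, Appl. Comput. Harmon. Anal. {\bf 60}
(2022), 489--511; arXiv:2001.05530.

\bibitem{FW} M. Frank and P. Wolfe, {\it An algorithm for quadratic
programming}, Naval Res. Logist. Quart. {\bf 3} (1956), 95--110.

\bibitem{GP} Z. Gao and G. Petrova, {\it Rescaled pure greedy algorithm for
convex optimization}, arXiv:1505.03606.

\bibitem{GN} C. Guzm\'an and A. Nemirovski, {\it On lower complexity bounds
for large-scale smooth convex optimization}, J. Complexity {\bf 31} (2015),
1--14.

\bibitem{J} M. Jaggi, {\it Revisiting Frank--Wolfe: projection-free sparse
convex optimization}, Proc. 30th International Conference on Machine Learning
(2013), 427--435.

\bibitem{KS} J. Klusowski and J. Siegel, {\it Sharp convergence rates for
matching pursuit}, arXiv:2307.07679.

\bibitem{L} G. Lan, {\it The complexity of large-scale convex programming
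under a linear optimization oracle}, arXiv:1309.5550.

\bibitem{LT} E. Livshitz and V. Temlyakov, {\it Two lower estimates in greedy
approximation}, Constr. Approx. {\bf 19} (2003), 509--523.

\bibitem{M} J.-J. Moreau, {\it Proximit\'e et dualit\'e dans un espace
hilbertien}, Bull. Soc. Math. France {\bf 93} (1965), 273--299.

\bibitem{MRS} I. Mukherjee, C. Rudin and R. Schapire, {\it The rate of
convergence of AdaBoost}, arXiv:1106.6024.

\bibitem{P} G. Petrova, {\it Rescaled pure greedy algorithm for Hilbert and
Banach spaces}, Appl. Comput. Harmon. Anal. {\bf 41} (2016), 852--866;
arXiv:1505.03604.

\bibitem{T1} V. Temlyakov, {\it Greedy approximation in convex optimization},
Constr. Approx. {\bf 41} (2015), 269--296; arXiv:1206.0392.

\bibitem{T2} V. Temlyakov, {\it Greedy expansions in convex optimization},
Trudy Mat. Inst. Steklova {\bf 284} (2014), 252--270; arXiv:1206.0393.

\bibitem{Z} R. Zhao, {\it On the optimal linear minimization oracle
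complexity of active-hull methods for minimizing convex H\"older smooth
functions}, arXiv:2609.34101.

\end{thebibliography}

\end{document}
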